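# Attaining Every Gaussian Power Function for a Local Mean Vector in Arbitrary Dimension under a Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric tests for a high-dimensional mean are usually developed for one type of alternative at a time. We prove a theorem that covers all types at once. Suppose that the covariance matrix has a known upper bound, that the Mahalanobis norm of the mean tends to zero, and that the one-dimensional projections of the data satisfy Lindeberg's condition uniformly. Then the power function of *any* test based on the mean of $n$ normal observations, with the bound as covariance, is reproduced up to $o(1)$ by an explicit randomized test based on $(1+o(1))n$ nonnormal observations. The error bound depends on neither the dimension nor the test. A second version has exact finite-sample level without the Lindeberg condition. It loses no power asymptotically when that condition holds and the covariance bound is tight. The conditions on the mean and on the tails cannot be relaxed. The result holds even in cases where no statistic is close in total variation to the normal sample mean. For elliptical data with known shape and local alternatives, it shows that the efficiency gain of spatial signs found by Wang, Peng and Li for dense alternatives is available for every test.

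**Keywords:** Asymptotic relative efficiency; Comparison of experiments; High-dimensional data; Invariance principle; Nonparametric multivariate test.

## 1 Introduction

Suppose that $X_1,X_2,\ldots$ are independent observations from an unknown distribution $P$ on $\mathbb R^p$ with mean $\mu$. We study the problem

$$H_0:\mu\in\Theta_0\quad\text{versus}\quad H_1:\mu\in\Theta_1, \tag{1}$$

where the two sets may have any shape and $p$ may be arbitrarily large.

For normal data, problem (1) has a detailed theory. Sharp results are known for balls and ellipsoids, sparse vectors, submatrices and many other alternatives (Ingster and Suslina, 2003; Donoho and Jin, 2004; Butucea and Ingster, 2013). For nonnormal data, each of these problems needs a new statistic and a new analysis.

Wang, Peng and Li (2015) treated dense alternatives. They applied the statistic of Chen and Qin (2010) to the spatial signs of elliptical data. In high dimension their test loses nothing under spherical normality, and it has relative efficiency about 2.54 under the spherical $t_3$ distribution. They asked how far the power advantage of nonparametric methods extends in high dimension, and suggested that it should carry over to sparse alternatives. Later work has produced weighted, max-type and other sign tests; see Feng, Liu and Ma (2021) and Feng (2026).

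We ask the general question behind this program. *Which power functions that are attainable with normal data remain attainable when the distribution is unknown?*

A central limit theorem for the sample mean gives only a partial answer. For convex rejection regions, the bound of Bentkus (2003) requires $p$ to be below a small power of $n$. Much larger $p$ is allowed for rectangles and related sets, under tail conditions on the coordinates (Chernozhukov, Chetverikov and Kato, 2017). Even the $\chi^2$ test fails for multivariate $t$ data when $p\gg n$, because the diagonal terms of $\|\bar X\|^2$ dominate its fluctuations. Asymptotic equivalence in Le Cam's sense transfers all procedures, but it requires smoothness or a restriction on the dimension (Nussbaum, 1996; Carter, 2002).

Our answer is that all of them are attainable. We assume a known covariance bound, a mean of small Mahalanobis norm and a Lindeberg condition on *univariate* projections, and we allow $o(n)$ additional observations. The results are as follows.

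* The whole power function of any Gaussian test can be reproduced, with an error that does not depend on $p$ (Theorem 2.2). No symmetry, independence of coordinates or factor structure is assumed.
* The level can be guaranteed in finite samples with no tail condition, at no asymptotic cost in power when the covariance bound is tight (Theorem 2.3). Nonparametric and Gaussian maximin powers therefore agree, up to $o(1)$ and a change of $o(n)$ in the sample size (Corollary 2.4).
* For elliptical data of known shape, the efficiency factor of Wang, Peng and Li applies locally to every test (Theorem 2.5).
* The conditions on the mean and on the tails are necessary for a dimension-free result (Theorem 3.1). Moreover, no total variation approximation of the normal sample mean could prove the result (Theorem 3.2).

Several ingredients come from earlier work. Estimating polynomials of a mean by $U$-statistics goes back to Halmos (1946). The closest construction to ours is that of Zhou, Li and Zhang (2021), who insert $U$-statistics into a Taylor expansion and obtain risk bounds and normal limits for estimating functionals. The moment formulas in Lemma A.1 are a form of the classical Fock space isometries for Wiener and Poisson functionals (Itô, 1956; Last and Penrose, 2011). Such formulas do not yield a test with the same power function, because the statistic they describe is unbounded.

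To control its distribution we use Lindeberg replacement for multilinear forms, as in Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). From the latter we also take the ideas of damping high degrees by noise and of measuring the distance to $[0,1]$. Milesis and Zheng (2026) compare a multiple Poisson integral with the Wiener integral that has the same kernel. Our bound covers all orders simultaneously and involves the statistic only through its variance. For a bounded univariate mean, exact validity together with asymptotic efficiency was obtained by Romano and Wolf (2000).

Section 2 constructs the tests and states their properties. Section 3 shows in what sense the results are sharp, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 A nonparametric counterpart of any Gaussian test

Fix a positive definite matrix $\Sigma$, a real number $n\ge1$ and a tuning constant $\gamma\in(0,1]$. The benchmark experiment consists of one observation

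$$Y\sim N_p(\mu,\Sigma/n). \tag{2}$$

A *Gaussian test* is any measurable function $\phi:\mathbb R^p\to[0,1]$. Its power function is $\beta_\phi(\mu)=E\phi(Y)$. Tests based on the $X_i$ may also be randomized. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $S=E(XX^T)$ for $X\sim P$.

### 2.1 The test statistic

Call a measurable function $h:\mathbb R^p\to\mathbb R$ *moderate* if $|h(y)|\le Ce^{C\|y\|}$ for some $C$. Its mean function $m(z)=Eh(z+Y-\mu)$ is smooth and does not depend on $\mu$. Put $\lambda=(1+\gamma)^2n$ and define

$$H(x_1,\ldots,x_j)=\sum_{k=0}^{j}\lambda^{-k}\sum_{1\le i_1<\cdots<i_k\le j}D^km(0)[x_{i_1},\ldots,x_{i_k}], \tag{3}$$

where $D^km(0)$ is the $k$th derivative, viewed as a $k$-linear form. Our statistic is $H=H(X_1,\ldots,X_M)$, where $M$ is an independent Poisson variable with mean $\lambda$.

**Remark 1.** For $h(y)=\|y\|^2-\mathrm{Tr}(\Sigma)/n$ we have $m(z)=\|z\|^2$ and $H=2\lambda^{-2}\sum_{i<j}X_i^TX_j$. Up to scale, this is the statistic of Chen and Qin (2010), and on spatial signs it is that of Wang, Peng and Li (2015). Formula (3) removes the diagonal terms at every order of an arbitrary statistic.

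### 2.2 The approximate distribution

Define the Lindeberg functional

$$L_n(P)=\sup_{v^T\Sigma v=1}E\Big[(v^TX)^2\min\big(1,|v^TX|/\sqrt n\big)\Big].$$

We use two conditions, in which $\ell\in(0,1]$.

**(C1)** $S\preceq(1+\gamma)\Sigma$.

**(C2)** $L_n(P)\le\ell$.

**Remark 2.** Condition (C1) holds if $\mathrm{Cov}(X)\preceq\Sigma$ and $\mu^T\Sigma^{-1}\mu\le\gamma$. The requirement $L_n(P)\to0$ is Lindeberg's condition, imposed uniformly on the projections $v^TX$. If $E|v^TX|^{2+\delta}\le c$ for some $\delta\in(0,1]$ and all $v$ with $v^T\Sigma v=1$, then $L_n(P)\le cn^{-\delta/2}$, whatever the value of $p$.

Under (C1), take independent vectors

$$Y^\circ\sim N_p(\mu,S/\lambda),\qquad G'\sim N_p(0,\Sigma/n-S/\lambda).$$

Their sum has the law (2). Let $h^\circ(y)=Eh(y+G')$ and $H^\circ=h^\circ(Y^\circ)$. Thus $H^\circ$ is the Rao–Blackwell version of $h(Y)$ in a Gaussian experiment that has the true second moments.

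**Theorem 2.1.** *Assume (C1) and (C2). Let $h$ be moderate and let $\sigma^2=\mathrm{Var}\,h(Y)$. Then every 1-Lipschitz function $f:\mathbb R\to\mathbb R$ satisfies*

$$|Ef(H)-Ef(H^\circ)|\le 6\sigma\,\ell^{1/7}/\gamma .$$

The theorem applies under the null and the alternative alike. The law of $H^\circ$ need not be close to normal, so no eigenvalue condition is needed.

### 2.3 Power analysis

If $h$ is a test, then $H^\circ$ lies in $[0,1]$, and Theorem 2.1 forces $H$ to lie near that interval. Let $[x]=\min\{1,\max(0,x)\}$. Given a Gaussian test $\phi$, form (3) with $h=\phi$ and define a test based on a fixed number $N$ of observations:

$$\psi(X_1,\ldots,X_N)=\sum_{j=0}^N\frac{e^{-\lambda}\lambda^j}{j!}\,[H(X_1,\ldots,X_j)]. \tag{4}$$

**Theorem 2.2.** *Let $N\ge(1+4\gamma)n$. For every $p$, every Gaussian test $\phi$ and every $P$ satisfying (C1) and (C2),*

$$|E_P\psi-\beta_\phi(\mu)|\le 3\ell^{1/7}/\gamma+e^{-\gamma^2n/10}.$$

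The test does not depend on $P$ or $\ell$. If $n\to\infty$, $\ell\to0$ and $\gamma\to0$ slowly enough, then the error tends to zero and we may take $N/n\to1$.

**Remark 3.** The theorem extends to procedures with $k$ actions. Let $\phi_1,\ldots,\phi_k\ge0$ sum to one, so that their statistics $H_1,\ldots,H_k$ also sum to one. If $M\le N$, choose action $a$ with probability proportional to the positive part $H_a^+$. These probabilities are at $\ell_1$ distance $2\sum_aH_a^-$ from $(H_a)$, and the standard deviations of the $\phi_a(Y)$ sum to at most $\sqrt k$. By Theorem 2.1 and Lemma A.1, the law of the action is within total variation distance $6\sqrt k\,\ell^{1/7}/\gamma+e^{-\gamma^2n/10}$ of its law in (2).

The level of $\psi$ is only approximately that of $\phi$. We now remove this error. Let $n_1=(1+\sqrt\gamma)n$ and set

$$\bar\phi(y)=E\phi(y+G''),\qquad G''\sim N_p\big(0,(n^{-1}-n_1^{-1})\Sigma\big).$$

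For $0<u<1$, let $H_u$ be the function (3) for $h_u=1\{\bar\phi>u\}$, computed with $n_1$ and $\lambda_1=(1+\gamma)^2n_1$ in place of $n$ and $\lambda$. Define

$$\psi^*(X_1,\ldots,X_N)=\sum_{j=0}^N\frac{e^{-\lambda_1}\lambda_1^j}{j!}\int_0^1[H_u(X_1,\ldots,X_j)]^2\,du. \tag{5}$$

To bound the power of this test from below, we need the covariance bound to be nearly attained.

**(C3)** $S\succeq(1-\gamma)\Sigma$.

**Theorem 2.3.** *Let $N\ge(1+9\sqrt\gamma)n$. The following hold for every $p$ and every Gaussian test $\phi$.*

*(i) Under (C1) alone, $E_P\psi^*\le\beta_\phi(\mu)$.*

*(ii) Under (C1)–(C3),*

$$E_P\psi^*\ge\beta_\phi(\mu)-\gamma^{1/4}-6\ell^{1/7}/\gamma-e^{-\gamma^2n/10}.$$

**Remark 4.** Part (i) cannot be combined with (ii) without a condition such as (C3). Take $p=1$, $\Sigma=1$ and $\mu=t/\sqrt n>0$. The law with mass $1/(1+\mu^2)$ at $\mu$ and the rest at $-1/\mu$ has mean zero and variance one. A test with level $\alpha$ for this law has power at most $\alpha(1+\mu^2)^N$ against the point mass at $\mu$. When $N/n\to1$, this tends to $\alpha e^{t^2}$, which for small $t$ is below the power of the one-sided Gaussian test.

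We return to problem (1). Let $\eta_n\to0$ and $6n^{-1/2}\le\ell_n\to0$. Let $p$, $\Sigma$, $\alpha$, $\Theta_0$ and $\Theta_1$ vary arbitrarily with $n$, subject to

$$\Theta_0\cup\Theta_1\subset\{\mu:\mu^T\Sigma^{-1}\mu\le\eta_n^2\}.$$

Write $\beta_G(n)$ for the maximin power at level $\alpha$ in experiment (2). Write $\beta_{NP}(N)$ for the maximin power at level $\alpha$, with $N$ observations, in the following nonparametric problem.

* The null contains every $P$ with $\mu\in\Theta_0$ and $\mathrm{Cov}(X)\preceq\Sigma$.
* The alternative contains every $P$ with $\mu\in\Theta_1$, $\mathrm{Cov}(X)=\Sigma$ and $L_n(P)\le\ell_n$.

**Corollary 2.4.** *There is a sequence $N=(1+o(1))n$, depending only on $(\eta_n)$ and $(\ell_n)$, such that for large $n$,*

$$\beta_G(n)-o(1)\le\beta_{NP}(N)\le\beta_G(N).$$

**Remark 5.** Any sharp Gaussian detection boundary in this range is therefore also the nonparametric boundary, with the same constant. The total signal $n\mu^T\Sigma^{-1}\mu$ may diverge at any rate $o(n)$. This covers the critical dense alternatives when $p=o(n^2)$, and, for $\Sigma=I$, the critical $s$-sparse alternatives when $s\log p=o(n)$.

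### 2.4 Extensions to spatial signs and to unknown covariance

The theorems may be applied to transformed data, and can then give more power than normal data would. Consider the elliptical model $X=\mu+\Gamma RU$. Here $U$ is uniform on the unit sphere, $R>0$ is independent of $U$, and $\Gamma$ is invertible and known. An unknown scale can be absorbed into $R$. After multiplying the data by $\Gamma^{-1}$, we may take $\Gamma=I$. Put

$$Z_i=\sqrt p\,\frac{X_i}{\|X_i\|},\qquad \theta=\frac{p-1}{\sqrt p}\,E(R^{-1})\,\mu,\qquad t=\{pE(R^{-2})\}^{1/2}\|\mu\|,$$

with $Z_i=0$ if $X_i=0$.

**Theorem 2.5.** *Let $p=p_n\ge2$, and let $t_n\to0$ with $nt_n^4=o(p)$. There are $\gamma_n\to0$ and $N=(1+o(1))n$ with the following property. For every Gaussian test $\phi$ with $\Sigma=I$, the test $\psi^*(Z_1,\ldots,Z_N)$ has size at most $\beta_\phi(0)$ at $\mu=0$, for every law of $R$. Its power is*

$$\beta_\phi(\theta)+o(1),$$

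*uniformly over $\phi$ and over all $\mu$ and laws of $R$ with $E(R^{-2})<\infty$ and $t\le t_n$.*

No positive moment of $R$ is required. If $E(R^2)<\infty$, then observing $N_p(\theta,I/n)$ is equivalent, after a change of scale, to observing the mean of $\mathrm{ARE}\cdot n$ normal vectors with the same mean and covariance as $X$, where

$$\mathrm{ARE}=(1-1/p)^2\{E(R^{-1})\}^2E(R^2).$$

This is the formula that Wang, Peng and Li (2015) obtained for their quadratic statistic under sphericity. For the $t_3$ distribution it tends to $8/\pi$, their value 2.54. Theorem 2.5 gives the same factor for sparse, low-rank and all other alternatives in the stated local range.

Finally, $H$ is determined by $m$ and $\lambda$ alone, and its approximating law adapts to the true $S$. We may therefore start from $m$ and calibrate without knowing any covariance matrix. Fix $k$. Let $H^{(0)}=H$ and $H^{(j)}=H(s_{j1}X_1,\ldots,s_{jM}X_M)$ for $1\le j\le k$, where the $s_{ji}$ are independent random signs.

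**Proposition 2.6.** *Consider a sequence of problems in which $m$ is the mean function of a moderate $h$ for some $\Sigma$, not necessarily known. Assume (C1) and (C2) with $\ell^{1/7}/\gamma\to0$. Assume that $h(Y)$ and $h(Y-\mu)$ have bounded variances, and that $h^\circ(Y^\circ)$ and $h^\circ(Y^\circ-\mu)$ have limit laws $F_1$ and $F_0$. Then $(H^{(0)},\ldots,H^{(k)})$ converges in law to $F_1\otimes F_0^{\otimes k}$.*

If $F_0$ is continuous, the test based on the rank of $H^{(0)}$ thus has the limiting power of the Gaussian Monte Carlo test based on $h^\circ$, which uses the true $S$. Its level is also controlled in finite samples whenever $P$ is symmetric about zero.

## 3 Sharpness of the results

### 3.1 The conditions on the mean and the tails are necessary

Take $\Sigma=I$. Let $\mathcal P(\eta,\ell)$ be the set of laws on $\mathbb R^p$ with $\mathrm{Cov}(X)\preceq I$, $\|\mu\|\le\eta$ and $L_n(P)\le\ell$. The smallest possible error in reproducing Gaussian power functions is

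$$\Delta(n,N,\eta,\ell)=\sup_p\ \sup_\phi\ \inf_\psi\ \sup_{P\in\mathcal P(\eta,\ell)}|E_P\psi-\beta_\phi(\mu)|,$$

where $\psi$ now ranges over all tests based on $N$ observations.

**Theorem 3.1.** *Let $\eta_n\ge n^{-1/2}$ and $\ell_n\ge6n^{-1/2}$. There is a sequence $N=(1+o(1))n$ with $\Delta(n,N,\eta_n,\ell_n)\to0$ if and only if $\eta_n\to0$ and $\ell_n\to0$.*

The example for $\eta_n$ has $\log p$ of order $n$. An obstruction in the same range occurs in heavy-tailed estimation (Aden-Ali et al., 2026).

### 3.2 The Gaussian observation cannot be simulated

One might try to prove Theorem 2.2 by constructing a single statistic $\hat Y$ with a law close to (2), and then using $\phi(\hat Y)$. This is impossible, even with many more observations.

**Theorem 3.2.** *Let $N\ge n$ with $\log N=o(\sqrt n)$, and let $p=N^4$. There is a family $\mathcal Q_n$ of laws on $\{-1,1\}^p$ with $S=I$, $\|\mu\|=n^{-1/4}$ and $E(v^TX)^4\le6\|v\|^4$ for all $v$, such that every sequence of randomized statistics $\hat Y=\hat Y(X_1,\ldots,X_N)$ satisfies*

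$$\sup_{P\in\mathcal Q_n}d_{TV}\big(\mathcal L_P(\hat Y),\,N_p(\mu,I/n)\big)\to1 .$$

Theorems 2.2 and 2.3 apply to this family. In the terminology of Le Cam (1964) and Torgersen (1991), its deficiency for testing problems tends to zero, while its full deficiency tends to the largest possible value.

## 4 Conclusion and discussions

For local means and a known covariance bound, a univariate Lindeberg condition makes every Gaussian power function attainable, in any dimension. Finding an asymptotically optimal nonparametric test in this setting thus reduces to solving the Gaussian problem. For elliptical data of known shape, spatial signs add the same efficiency gain for all local alternatives.

The results have three limitations. First, formula (3) is explicit but may be expensive to evaluate, and we have not optimized the exponent $1/7$. Second, Theorems 2.2 and 2.3 use a known covariance bound; with unknown covariance we have only the calibration result of Proposition 2.6. Third, the restriction to local means is necessary when $p$ is unrestricted, but we do not know whether it can be removed when $\log p=o(n)$.

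## Appendix: Technical proofs

The change of variables $x\mapsto\Sigma^{-1/2}x$ preserves (3) and (C1)–(C3), so we take $\Sigma=I$. Put $B=S/\lambda$ and $r=1/(1+\gamma)$. Condition (C1) gives $B\preceq rI/n$.

We use two identities for a sample $J_1,\ldots,J_M$ of Poisson size with mean $\tau$. Both follow by conditioning on $M$. With $J$ an independent copy of $J_1$, and for integrable terms,

$$E\prod_{i\le M}w(J_i)=e^{\tau\{Ew(J)-1\}},\qquad E\sum_{i\le M}F\big(J_i,(J_j)_{j\ne i}\big)=\tau\,EF\big(J,(J_j)_{j\le M}\big). \tag{A.1}$$

### Appendix 1: Some useful lemmas

For $a\in\mathbb R^p$, let $e_a(y)=\exp\{a^Ty-\|a\|^2/(2n)\}$. Its mean function is $e^{a^Tz}$, and its two statistics are

$$H_a=\prod_{i\le M}(1+a^TX_i/\lambda),\qquad H_a^\circ=\exp(a^TY^\circ-a^TBa/2).$$

Call a finite sum $h=\sum_jc_je_{a_j}$ *elementary*. Elementary functions are dense in $L^2(Y)$, the $L^2$ space of the law (2), by uniqueness of Laplace transforms. For elementary $h$ and $A\succeq0$, put

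$$T_k=D^km(\mu)=\sum_jc_je^{a_j^T\mu}a_j^{\otimes k},$$

$$q_k(A)=\frac{\langle T_k,A^{\otimes k}T_k\rangle}{k!}=\sum_{i,j}c_ic_je^{(a_i+a_j)^T\mu}\frac{(a_i^TAa_j)^k}{k!}.$$

Tensor powers preserve the order of positive semidefinite matrices. Also, $E\{e_a(Y)e_b(Y)\}=\exp\{(a+b)^T\mu+a^Tb/n\}$. Therefore

$$0\le q_k(B)\le r^kq_k(I/n),\qquad Eh(Y)^2=\sum_{k\ge0}q_k(I/n),\qquad \sigma^2=\sum_{k\ge1}q_k(I/n). \tag{A.2}$$

**Lemma A.1.** *Under (C1), every moderate $h$ satisfies $EH=m(\mu)$ and $EH^2\le Eh(Y)^2$.*

*Proof.* By (A.1), $EH_a=e^{a^T\mu}$ and

$$E(H_aH_b)=\exp\{(a+b)^T\mu+a^TBb\}=E(H_a^\circ H_b^\circ). \tag{A.3}$$

For elementary $h$ this gives $EH^2=\sum_kq_k(B)$, and the claims follow from (A.2).

For moderate $h$, choose elementary $h_j\to h$ in $L^2(Y)$. Differentiating the normal density shows that

$$D^km(0)[x_1,\ldots,x_k]=E\big\{h(Y)\,w(Y)\,e^{-n\mu^TY+n\|\mu\|^2/2}\big\},$$

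where $w$ is a polynomial that does not depend on $h$. This functional is continuous on $L^2(Y)$. Hence the statistics of the $h_j$ converge pointwise to $H$, and Fatou's lemma gives the second moment bound. Applied to $h-h_j$, that bound gives convergence in $L^2$, and so $EH=m(\mu)$. □

**Lemma A.2.** *Let $\xi=\sum_{i\le M}J_i-\tau EJ$ be a centered compound Poisson variable with variance $s^2=\tau EJ^2\le1$. Put $\kappa=\tau E\{J^2\min(1,|J|)\}$. If $\zeta\sim N(0,1)$ and $f$ is 1-Lipschitz, then $|Ef(\xi)-Ef(s\zeta)|\le2\kappa^{1/3}$.*

*Proof.* First let $s=1$. Stein's equation $g'(x)-xg(x)=f(x)-Ef(\zeta)$ has a bounded solution with $\|g'\|_\infty\le1$ and $\|g''\|_\infty\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). By (A.1), $E\{\xi g(\xi)\}=\tau E[J\{g(\xi+J)-g(\xi)\}]$. Hence

$$|Ef(\xi)-Ef(\zeta)|\le\tau E\big\{|J|\,|g(\xi+J)-g(\xi)-Jg'(\xi)|\big\}\le\tau E\{J^2\min(2,|J|)\}.$$

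For $0<s\le1$, rescaling gives the bound $s^{-2}\tau E\{J^2\min(2s,|J|)\}\le2\kappa/s^2$. The difference is also at most $2s$, and $\min(2s,2\kappa/s^2)\le2\kappa^{1/3}$. The case $s=0$ is trivial. □

**Lemma A.3.** *In the model of Section 2.4, suppose that $t\le1/2$. Then, for an absolute constant $C$,*

$$(1-4t)I\preceq E(ZZ^T)\preceq(1+8t)I,\qquad \|EZ-\theta\|\le Ct^2/\sqrt p,$$

*and the Lindeberg functional of the law of $Z$ is at most $24n^{-1/2}+32t^2$.*

*Proof.* Let $\mathrm s(x)=x/\|x\|$, with $\mathrm s(0)=0$. For a unit vector $u$ and any $w$,

$$\|\mathrm s(u+w)-u\|\le2\|w\|,\qquad \|\mathrm s(u+w)-u-(I-uu^T)w\|\le C\|w\|^2;$$

compare Lemma A.3 of Wang, Peng and Li (2015). The first bound follows from the triangle inequality. The second follows from Taylor's theorem if $\|w\|\le1/2$, and from the first bound otherwise.

Take $u=U$ and $w=\mu/R$. Since $EU=0$ and $E(UU^T)=I/p$, the second bound gives the estimate for $EZ$.

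For a unit vector $v$, the first bound gives $v^TZ=a+b$, where $a=\sqrt p\,v^TU$, $Ea^2=1$, $Ea^4\le3$ and $Eb^2\le4t^2$. Thus $(1-2t)^2\le E(v^TZ)^2\le(1+2t)^2$. Finally, $g(x)=x^2\min(1,|x|/\sqrt n)$ increases with $|x|$ and satisfies $g(2x)\le8g(x)$. Hence

$$g(a+b)\le8g(a)+8g(b)\le8|a|^3/\sqrt n+8b^2,$$

and taking expectations completes the proof. □

### Appendix 2: Proofs of the main theorems

**Proof of Theorem 2.1.** The linear maps $h\mapsto H$ and $h\mapsto H^\circ$ are $L^2$ contractions, by Lemma A.1 and Jensen's inequality. We may therefore assume that $h$ is elementary.

*Step 1: reduction to a multilinear function of blocks.* Fix an integer $K\ge1$. Assign each of the $M$ observations independently and uniformly to one of $K$ blocks. The blocks are independent samples of Poisson size with mean $\tau=\lambda/K$. The vectors

$$W_j=\lambda^{-1}\sum_{i\in\text{block }j}X_i-\mu/K,\qquad j=1,\ldots,K,$$

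are independent, with mean zero and covariance $B/K$. Let $G_1,\ldots,G_K$ be independent $N_p(0,B/K)$ vectors, independent of the data, and realize $Y^\circ$ as $\mu+\sum_jG_j$. Define

$$Q(w_1,\ldots,w_K)=\sum_{A\subset\{1,\ldots,K\}}T_{|A|}\big[(w_j)_{j\in A}\big].$$

For $h=e_a$, this function is $Q_a(w)=e^{a^T\mu}\prod_j(1+a^Tw_j)$. We also have $H_a=e^{a^T\mu}\prod_jF_{a,j}$, where

$$F_{a,j}=e^{-a^T\mu/K}\prod_{i\in\text{block }j}(1+a^TX_i/\lambda).$$

By (A.1), $EF_{a,j}=1$ and

$$E(F_{a,j}W_j)=\frac\tau\lambda E\{X(1+a^TX/\lambda)\}-\frac\mu K=\frac{Ba}K.$$

Consequently,

$$E\{H_aQ_b(W)\}=E\{Q_a(W)Q_b(W)\}=e^{(a+b)^T\mu}(1+a^TBb/K)^K.$$

Combine this with (A.3) and expand in powers of $a^TBb$. Writing $(K)_k=K(K-1)\cdots(K-k+1)$, we obtain

$$E\{H-Q(W)\}^2=\sum_{k\ge2}\Big(1-\frac{(K)_k}{K^k}\Big)q_k(B)\le\frac1K\sum_{k\ge2}\binom k2r^kq_k(I/n)\le\frac{\sigma^2}{\gamma^2K}. \tag{A.4}$$

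The last step uses $(1+\gamma)^k\ge\binom k2\gamma^2$.

The Gaussian factors $F^\circ_{a,j}=\exp\{a^TG_j-a^TBa/(2K)\}$ also satisfy $EF^\circ_{a,j}=1$ and $E(F^\circ_{a,j}G_j)=Ba/K$. The same calculation therefore gives

$$E\{H^\circ-Q(G)\}^2\le\sigma^2/(\gamma^2K). \tag{A.5}$$

*Step 2: replacement of the blocks.* Since $Q$ is affine in each argument,

$$Q(G_1,\ldots,G_{j-1},w,W_{j+1},\ldots,W_K)=A_j+V_j^Tw,$$

where $(A_j,V_j)$ is independent of $W_j$ and $G_j$. For $h=e_a$, the vector $V_j$ equals $ae^{a^T\mu}$ times the product of the other $K-1$ factors. The expected inner product of the vectors belonging to $e_a$ and $e_b$ is thus

$$e^{(a+b)^T\mu}\,a^Tb\,(1+a^TBb/K)^{K-1}.$$

It follows that

$$E\|V_j\|^2=\sum_{k\ge0}\binom{K-1}kK^{-k}\big\langle T_{k+1},(I\otimes B^{\otimes k})T_{k+1}\big\rangle\le n\sum_{k\ge0}(k+1)r^kq_{k+1}(I/n)\le\frac{n\sigma^2}\gamma, \tag{A.6}$$

because $(k+1)r^k\le(k+1)/(1+k\gamma)\le1/\gamma$.

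Given $(A_j,V_j)$, only one projection of $W_j$ matters. For a unit vector $v$, the variable $\sqrt{nK}\,v^TW_j$ is centered compound Poisson, with rate $\tau$ and jumps $J=\sqrt{nK}\,v^TX/\lambda$. Its variance is $nv^TBv\le1$, which is also the variance of $\sqrt{nK}\,v^TG_j$. Since $\lambda\ge n$, condition (C2) gives

$$\kappa=\frac n\lambda E\Big\{(v^TX)^2\min\Big(1,\frac{\sqrt{nK}\,|v^TX|}\lambda\Big)\Big\}\le\sqrt K\,\ell .$$

Apply Lemma A.2 conditionally, with $v=V_j/\|V_j\|$ when $V_j\neq0$. Summing over $j$ and using (A.6),

$$|Ef(Q(W))-Ef(Q(G))|\le\sum_{j=1}^K\frac{E\|V_j\|}{\sqrt{nK}}\,2(\sqrt K\,\ell)^{1/3}\le2\sigma\gamma^{-1/2}K^{2/3}\ell^{1/3}.$$

Together with (A.4) and (A.5), this yields

$$|Ef(H)-Ef(H^\circ)|\le\frac{2\sigma}\gamma\big(K^{-1/2}+K^{2/3}\ell^{1/3}\big).$$

Take $K=\lceil\ell^{-2/7}\rceil\le2\ell^{-2/7}$. The right side is then at most $2(1+2^{2/3})\sigma\ell^{1/7}/\gamma\le6\sigma\ell^{1/7}/\gamma$. □

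**Proof of Theorem 2.2.** Here $\sigma\le1/2$, $H^\circ\in[0,1]$ and $EH=\beta_\phi(\mu)$. Apply Theorem 2.1 to $f(x)=|x-[x]|$, the distance from $x$ to $[0,1]$. This gives

$$|E[H]-\beta_\phi(\mu)|\le Ef(H)\le3\ell^{1/7}/\gamma .$$

Also $|E_P\psi-E[H]|\le P(M>N)$. We have $\lambda+\gamma n\le(1+4\gamma)n\le\min(N,5n)$. The Chernoff bound $P(M\ge\lambda+x)\le\exp\{-x^2/(2\lambda+2x)\}$, with $x=\gamma n$, gives $P(M>N)\le e^{-\gamma^2n/10}$. □

**Proof of Theorem 2.3.** We apply the preceding results with $n_1$ in place of $n$. This is allowed because $L_{n_1}(P)\le L_n(P)$ and $N\ge(1+9\sqrt\gamma)n\ge(1+4\gamma)n_1$. Let $Y_1\sim N_p(\mu,I/n_1)$, so that $E\bar\phi(Y_1)=\beta_\phi(\mu)$.

(i) Since $[x]^2\le x^2$, Lemma A.1 gives

$$E_P\psi^*\le\int_0^1EH_u^2\,du\le\int_0^1P\{\bar\phi(Y_1)>u\}\,du=\beta_\phi(\mu).$$

(ii) The function $x\mapsto[x]^2$ is 2-Lipschitz. By Theorem 2.1,

$$E_P\psi^*\ge\int_0^1E(H_u^\circ)^2\,du-6\ell^{1/7}/\gamma-e^{-\gamma^2n/10}.$$

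Let $Y'$ and $Y''$ be obtained by adding two independent copies of $G'$ to the same $Y^\circ$. Each has the law of $Y_1$, and

$$\int_0^1E(H_u^\circ)^2\,du=E\min\{\bar\phi(Y'),\bar\phi(Y'')\}=\beta_\phi(\mu)-\tfrac12E|\bar\phi(Y')-\bar\phi(Y'')|.$$

The function $\bar\phi$ is the convolution of a $[0,1]$-valued function with $N_p(0,\sqrt\gamma\,I/n_1)$. Differentiating the normal density gives $\|\nabla\bar\phi\|^2\le n_1/(2\pi\sqrt\gamma)$. By (C3) and the inequality $(1-\gamma)/(1+\gamma)^2\ge1-3\gamma$, we have $\mathrm{Cov}(G')\preceq3\gamma I/n_1$. The Gaussian Poincaré inequality, applied given $Y^\circ$, yields

$$E\{\bar\phi(Y')-\bar\phi(Y'')\}^2\le2\cdot\frac{3\gamma}{n_1}\cdot\frac{n_1}{2\pi\sqrt\gamma}\le\sqrt\gamma .$$

The Cauchy–Schwarz inequality completes the proof. □

**Proof of Corollary 2.4.** Take $\gamma=\max(\eta_n^2,\ell_n^{1/14})$ and $N=\lceil(1+9\sqrt\gamma)n\rceil$. Then $\gamma\to0$, $\ell_n^{1/7}/\gamma\to0$ and $\gamma^2n\to\infty$. Theorem 2.3 turns each Gaussian test of level $\alpha$ into a nonparametric test of level $\alpha$, with a uniform $o(1)$ loss of power. This gives the lower bound.

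If $\|\mu\|\le1$, then $N_p(\mu,I)$ satisfies $E|v^TX|^3\le10^{3/4}<6$ for unit $v$. The nonparametric hypotheses therefore contain the corresponding normal laws. The upper bound follows from sufficiency of the normal sample mean. □

**Proof of Theorem 2.5.** Put $\ell_n=24n^{-1/2}+32t_n^2$. Take $\gamma_n=\min\{1,\max(8t_n,\ell_n^{1/14})\}$ and $N=\lceil(1+9\sqrt{\gamma_n})n\rceil$.

At $\mu=0$, the vector $Z=\sqrt p\,U$ has mean zero and covariance $I$. Theorem 2.3(i) gives the bound on the size.

If $t\le t_n$ and $n$ is large, Lemma A.3 verifies (C1)–(C3) for $Z$. By Theorem 2.3, the power is $\beta_\phi(EZ)+o(1)$, uniformly. Finally, the total variation distance between two normal laws gives

$$|\beta_\phi(EZ)-\beta_\phi(\theta)|\le\sqrt n\,\|EZ-\theta\|\le C(nt_n^4/p)^{1/2}\to0.\qquad\square$$

**Proof of Proposition 2.6.** The vector $(X,s_1X,\ldots,s_kX)$ has mean $(\mu,0,\ldots,0)$ and second moment matrix $I_{k+1}\otimes S$. Given the signs, each of its unit projections has the form $v^TX$ with $\|v\|\le\sqrt{k+1}$. Its Lindeberg functional is therefore at most $(k+1)^{3/2}\ell$.

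For fixed $c_0,\ldots,c_k$, apply Theorem 2.1 to the function $\sum_jc_jh(y_j)$. Its statistic (3) is $\sum_jc_jH^{(j)}$. Its Gaussian counterpart is the same linear combination of one copy of $h^\circ(Y^\circ)$ and $k$ copies of $h^\circ(Y^\circ-\mu)$, all independent. The Cramér–Wold theorem gives the result. □

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 2.2 with $\gamma=\max(\eta_n^2,\ell_n^{1/14})$. For necessity, let $N/n\to1$.

*The tails.* Suppose that $\ell_n\ge c\in(0,1]$ along a subsequence. Take $p=1$ and $t=c/12$. Let $P_0$ be the point mass at zero. Let $P_1$ put mass $t^2/(cn)$ at $c\sqrt n/t$ and the rest at zero. Then $P_1$ has mean $t/\sqrt n$ and second moment $c$, so both laws belong to $\mathcal P(\eta_n,\ell_n)$.

When $N\le2n$, the rejection probabilities of any test under these two laws differ by at most $2t^2/c=c/72$. Those of the Gaussian test $1\{Y>0\}$ differ by $\Phi(t)-1/2\ge t/3=c/36$. Hence $\Delta\ge c/144$.

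*The mean.* Suppose that $\eta_n\ge\eta\in(0,1/4]$ along a subsequence. Define $a>0$ by $2\sinh a=\eta$. Let $\nu_0$ put masses $e^{-a}/(2\cosh a)$ and $e^a/(2\cosh a)$ at $e^a$ and $-e^{-a}$, respectively. Let $\nu_1$ interchange the two masses. These laws have means $0$ and $\eta$. Both have variance one and fourth central moment $1+\eta^2$. Their Kullback–Leibler divergence is

$$d=2a\tanh a<2\sinh^2a=\eta^2/2 .$$

Choose positive constants with $d<b_1<b_2<c^2/2<\eta^2/2$, and put $p=\lceil e^{b_2n}\rceil$. Let $P_0=\nu_0^{\otimes p}$, and obtain $P_j$ by replacing the $j$th factor with $\nu_1$. For unit $v$, all these laws satisfy $E\{v^T(X-\mu)\}^4\le3$, so $E|v^TX|^3\le(3^{1/4}+1/4)^3<6$. They therefore belong to $\mathcal P(\eta_n,\ell_n)$.

The Gaussian test $1\{\max_jY_j>c\}$ has size at most $pe^{-nc^2/2}\to0$. Its power tends to one at the mean of each $P_j$, $j\ge1$.

Let $\Lambda_j=dP_j^N/dP_0^N$. Under $P_0^N$, these variables are independent and identically distributed with mean one. By the law of large numbers,

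$$E_0\big(\Lambda_j1\{\Lambda_j>e^{b_1n}\}\big)=P_j^N(\log\Lambda_j>b_1n)\to0 .$$

The average over $j$ of the variables $\Lambda_j1\{\Lambda_j\le e^{b_1n}\}$ has variance at most $e^{b_1n}/p\to0$. Hence $p^{-1}\sum_j\Lambda_j\to1$ in $L^1$. The average power of any test over $P_1,\ldots,P_p$ thus differs from its size by $o(1)$, and $\Delta\ge1/2-o(1)$ along the subsequence. □

**Proof of Theorem 3.2.** *The family.* By Carathéodory's theorem and symmetrization, there is a symmetric law $P_0$ with the same moments up to order four as the uniform law on $\{-1,1\}^p$, supported on a subset $\mathcal C$ of at most $2(p+1)^4$ points. Let $\rho=n^{-1/4}$, and let $\omega$ be the uniform law on the sphere of radius $\rho$. Put

$$\mathcal G=\{\mu:\ \|\mu\|=\rho,\ |\mu^Tx|\le1\text{ for all }x\in\mathcal C\}.$$

The spherical cap bound gives $\omega(\mathcal G^c)\le2|\mathcal C|e^{-\sqrt n/2}\to0$. Let $\mathcal Q_n$ consist of the laws $dP_\mu=(1+\mu^Tx)\,dP_0$ for $\mu\in\mathcal G$. The law $P_\mu$ has mean $\mu$ and second moment matrix $I$. Its density is at most two, which gives the fourth moment bound.

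*Two likely events.* Define

$$A_\mu=\Big\{y:\ y^T\mu\ge\rho^2/2,\ \ \|y\|^2\le2p/n,\ \ \max_{x\in\mathcal C}|y^Tx|\le\sqrt p\Big\}.$$

Under $N_p(\mu,I/n)$, this set has probability $1-o(1)$, uniformly over $\mu\in\mathcal G$. For the first two conditions this follows from Chebyshev's inequality, since $n\rho^2\to\infty$ and $p/n\to\infty$. The third fails with probability at most $2|\mathcal C|e^{-n/8}$.

Let $D$ be the event that the Gram matrix $(X_i^TX_j)_{i,j\le N}$ is at least $pI/2$. Its diagonal entries equal $p$, and $E(X_i^TX_j)^2=p$ for $i\ne j$. Markov's inequality for the squared Frobenius norm of the off-diagonal part gives $P_\mu^N(D^c)\le4N^2/p\to0$.

Let $\mathcal K$ be the Markov kernel that defines $\hat Y$, and let $\delta$ be the supremum in the theorem. With $x=(x_1,\ldots,x_N)$, consider the measure

$$\nu(d\mu,dx,dy)=\omega(d\mu)\prod_{i=1}^N\Big\{(1+\mu^Tx_i)\,1\{|\mu^Tx_i|\le1\}\,P_0(dx_i)\Big\}\,\mathcal K(x,dy).$$

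Its total mass is at most one, because $P_0$ is symmetric. For $\mu\in\mathcal G$, the product is $P_\mu^N$. Hence the event $\mathcal E=\{x\in D,\ y\in A_\mu\}$ satisfies

$$\nu(\mathcal E)\ge1-\delta-o(1). \tag{A.7}$$

*An upper bound for $\nu(\mathcal E)$.* Write $\mu=\mu_\parallel+\mu_\perp$, where $\mu_\parallel=\sum_ic_ix_i$ is the projection onto the span of the data. On $D$, the bounds $|\mu^Tx_i|\le1$ imply $\|c\|\le2\sqrt N/p$. Thus, $\nu$-almost everywhere on $\mathcal E$ and for large $n$,

$$|y^T\mu_\parallel|\le\sqrt p\,\sqrt N\,\|c\|\le2N/\sqrt p=2/N\le\rho^2/4 .$$

It follows that $y^T\mu_\perp\ge\rho^2/4$ there.

The weight in $\nu$ depends on $\mu$ only through $\mu_\parallel$. Given $(x,y,\mu_\parallel)$, the vector $\mu_\perp$ is therefore uniform on a sphere of radius at most $\rho$, in a space of dimension at least $p-N\ge p/2$. If $\|y\|^2\le2p/n$, the conditional second moment of $y^T\mu_\perp$ is at most $4\rho^2/n$. Chebyshev's inequality gives $\nu(\mathcal E)\le64/(n\rho^2)\to0$. Comparing with (A.7), we conclude that $\delta\to1$. □
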